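\documentclass[12pt,a4paper]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{definition}{Definition}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\diag}{diag}

\title{On the nonzero spectra of semigroups of positive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boyle and Handelman determined which lists of numbers occur as the nonzero eigenvalues of a primitive matrix. We study the corresponding question for a finite family of real matrices, which need not commute. Can they be replaced by nonnegative matrices, possibly of larger size, without changing the nonzero eigenvalues of any product?

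We prove that a replacement by entrywise positive matrices exists if and only if the family has a strictly invariant proper cone and all its products have positive trace. We also give an equivalent criterion that involves only the eigenvalues of the products.

For a family with a strictly invariant proper cone, a replacement by nonnegative matrices exists as soon as every product, taken separately, admits one. This can fail if the cone is merely invariant. For almost every family of two or more matrices, the nonnegative and the positive problems have the same answer.
\end{abstract}

\section{Introduction}

The eigenvalues of a primitive matrix obey two kinds of constraints: those given by the Perron-Frobenius theorem, and those that come from the signs of the traces of its powers. Boyle and Handelman showed that nothing else is required, provided that one ignores the eigenvalue zero and does not prescribe the size of the matrix. (A matrix is \emph{nonnegative}, or \emph{positive}, if all its entries are. A nonnegative matrix is \emph{primitive} if one of its powers is positive. The \emph{nonzero spectrum} is the list of nonzero eigenvalues, with multiplicities.)

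\begin{theorem}\label{thm-bh}\emph{Boyle-Handelman Theorem} \cite{BH91}.
A real square matrix $A$ has the nonzero spectrum of a primitive matrix if and only if
\begin{enumerate}
\item its spectral radius $\rho(A)$ is a positive simple eigenvalue, and all other eigenvalues have smaller modulus;
\item for all $t,k\geq1$, $\tr A^t\geq0$, and $\tr A^t>0$ implies $\tr A^{kt}>0$.
\end{enumerate}
\end{theorem}
An integer version is proved in \cite{KOR}, and a constructive proof for positive traces in \cite{Laffey}.

The first condition has a geometric origin. Let $K\subset\re^n$ be a \emph{proper} cone, that is, a closed, convex, pointed cone with nonempty interior, and let $K^*$ be its dual. A matrix $A$ is \emph{$K$-nonnegative} if $AK\subset K$. It is \emph{$K$-positive}, and $K$ is \emph{strictly invariant}, if $A(K\setminus\{0\})\subset\inter K$. This is an open condition, and it implies that $A^T$ is $K^*$-positive. By the Perron-Frobenius theorem for cones \cite{BP}, a $K$-positive matrix satisfies condition 1, and
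\begin{equation}\label{eq-pf}
(A/\rho(A))^k\ \to\ rq^T\qquad\mbox{for some } r\in\inter K,\ q\in\inter K^*.
\end{equation}

The purpose of this paper is to extend Theorem \ref{thm-bh} from the powers of one matrix to finitely generated semigroups. A \emph{family} is a tuple $\Sigma=(A_1,\dots,A_m)$ of real $n\times n$ matrices. It is called nonnegative, positive or $K$-positive if all its members are. For a word $w=a_1\dots a_t$ over $\{1,\dots,m\}$ we write $|w|=t$ and $A_w=A_{a_1}\cdots A_{a_t}$. Words are nonempty unless stated otherwise.

\begin{definition}
Two families $(A_1,\dots,A_m)$ and $(B_1,\dots,B_m)$, whose matrices may have different sizes, are \emph{isospectral} if $A_w$ and $B_w$ have the same nonzero spectrum for every word $w$.
\end{definition}

By Newton's identities, this is equivalent to $\tr A_w=\tr B_w$ for all $w$. In particular, isospectral families remain isospectral if one forms the same linear combinations of their members. They also have the same \emph{joint spectral radius}
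\begin{equation}\label{eq-bw}
\rho(\Sigma)\triangleq\lim_{t\to\infty}\max_{|w|=t}\|A_w\|^{1/t}=\sup_w\rho(A_w)^{1/|w|}
\end{equation}
(the second equality is due to Berger and Wang \cite{BW}), and the same joint spectral subradius \cite{Jbook}.

Results on these quantities are often proved for nonnegative matrices first, and then for general cones. For instance, Jungers \cite{J12} extended to arbitrary proper cones a theorem of Xu \cite{Xu} on the growth of the maximal trace of the products. This raises the question of whether general cones produce any new spectra. We show that for a strictly invariant cone, the only obstructions to a nonnegative realization are finitely many sign conditions on traces.

More precisely, we prove in Section \ref{sec-nonneg} that a $K$-positive family is isospectral to a nonnegative family as soon as each product separately satisfies condition 2 of Theorem \ref{thm-bh}. Under the weaker hypotheses of \cite{J12} this is false. In Section \ref{sec-pos} we characterize, among all real families, those that are isospectral to a positive family. In Section \ref{sec-generic} we deduce that for $m\geq2$ the same criterion settles the nonnegative problem outside a set of measure zero. We use Theorem \ref{thm-bh} as an ingredient, and we obtain no useful bound on the size of the matrices constructed.

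Earlier work on families has mostly addressed other forms of the question. Simultaneous similarity to nonnegative matrices of the same size is studied in \cite{BMR,CD}, and spectral conditions for the existence of an invariant cone in \cite{Protasov}. In positive realization theory \cite{Heller,BF}, one lets the matrices act on the generators of an invariant polyhedral cone. This gives larger nonnegative matrices, but in general it creates new nonzero eigenvalues. Finally, the functions $w\mapsto\tr A_w$ are the translation-invariant matrix product states of quantum physics. It is shown in \cite{DCCWP} that their nonnegativity is undecidable, and does not guarantee a manifestly nonnegative representation valid for all lengths. Our theorems give conditions under which such a representation does exist.

\section{Realization by nonnegative matrices}\label{sec-nonneg}

If a family is isospectral to a nonnegative one, then each of its products has the nonzero spectrum of a nonnegative matrix. The converse fails, even if the family has an invariant embedded pair of cones in the sense of \cite{PJB,J12} and contains a $K$-positive matrix.

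\begin{ex}\label{ex-fail}
Consider $\Sigma=(I,H)$, where
$$H=\begin{pmatrix}1&0&0\\0&0&-2/3\\0&2/3&0\end{pmatrix}.$$
Every cone $\{x: x_1\geq c\,(x_2^2+x_3^2)^{1/2}\}$, $c>0$, is invariant for $I$ and strictly invariant for $H$. Since $\tr H^k\geq1/9$ for all $k$, Theorem \ref{thm-bh} applies to every power of $H$. Hence every product has the nonzero spectrum of a nonnegative matrix.

Suppose that $\Sigma$ is isospectral to a nonnegative pair $(B_1,B_2)$ of size $N$. Entries that lie on no cycle of the graph of $B_1+B_2$ do not affect the traces, so we may assume that they vanish. Then, if the entry $(i,j)$ of some power of $B_1$ is positive, there is a word $u$ with $(B_u)_{ji}>0$, and
$$(B_1^k)_{ij}(B_u)_{ji}\leq\tr(B_1^kB_u)\leq3\quad\mbox{for all }k.$$
Thus $B_1$ has bounded powers. Its nonzero spectrum is $(1,1,1)$, so $B_1^N$ is a nonnegative idempotent of rank three. Such a matrix can be written as $RQ$ with $R$, $Q$ nonnegative of sizes $N\times3$ and $3\times N$ \cite{Flor}. The nonnegative $3\times3$ matrix $M=QB_2R$ satisfies $\tr M=\tr H=1$ and $\tr M^2=\tr H^2=1/9$. This contradicts $\tr M^2\geq\sum_iM_{ii}^2\geq(\tr M)^2/3$.
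\end{ex}

The obstruction disappears when the cone is strictly invariant for all the matrices.

\begin{theorem}\label{thm-nonneg}
Let $\Sigma=(A_1,\dots,A_m)$ be $K$-positive for a proper cone $K$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Sigma$ is isospectral to a nonnegative family $(B_1,\dots,B_m)$.
\item[(b)] Every product $A_w$ has the nonzero spectrum of a nonnegative matrix.
\item[(c)] For all words $w$ and all $k\geq1$, $\tr A_w\geq0$, and $\tr A_w>0$ implies $\tr A_w^k>0$.
\end{enumerate}
If they hold, then $B_1+\dots+B_m$ can be taken primitive.
\end{theorem}

The idea is to cut every word into long pieces, and to factor the product along each piece in such a way that the junctions between consecutive pieces are positive matrices. To preserve traces, the cuts must be determined by a local rule that does not depend on where the word starts. No such rule can cut inside a long stretch of small period, and these stretches will be handled with Theorem \ref{thm-bh}. This separation of periodic and aperiodic stretches comes from the proof of Krieger's embedding theorem \cite{Krieger,LM}.

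Let $\cR$ be the set of matrices all of whose columns lie in $\inter K$, and $\cQ$ the set of matrices all of whose rows lie in $\inter K^*$. These matrices need not be square. If $R\in\cR$, $Q\in\cQ$ and $A$ is $K$-positive, then
\begin{equation}\label{eq-rq}
QR \mbox{ is positive},\qquad AR\in\cR,\qquad QA\in\cQ.
\end{equation}

\begin{definition}
An $n\times n$ matrix is \emph{split} if it equals $RQ$ with $R\in\cR$ square and invertible, and $Q\in\cQ$.
\end{definition}

Split matrices form an open set (keep $R$ and perturb $Q$), which is invariant under positive scaling. They are $K$-positive. By (\ref{eq-rq}), they have positive trace, and they remain split when multiplied on the right by a $K$-positive matrix. The end of the next proof is a form of the fact, used in \cite{J12}, that a tensor product of interior points is interior to the tensor product of the cones.

\begin{lemma}\label{lem-split}
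For every compact set of $K$-positive matrices there is an integer $L\geq2$ such that all products of length at least $L$ are split.
\end{lemma}
\begin{proof}
Otherwise there are non-split products $P_k=X_kY_kZ_k$ of lengths tending to infinity, where $X_k$ and $Z_k$ are the first and last factors. Along a subsequence, $X_k\to X$, $Z_k\to Z$ and $Y_k/\|Y_k\|\to Y$. The matrix $Y$ is nonzero and $K$-nonnegative, so it annihilates no point of $\inter K$. Hence $P=XYZ$ is $K$-positive.

By Birkhoff's theorem \cite{Birkhoff}, the matrices of our compact set contract Hilbert's projective metric $d_K$ on $\inter K$ by a uniform factor smaller than one. So $d_K(Px,Py)=\lim d_K(P_kx,P_ky)=0$ for all $x,y\in\inter K$. Therefore $P=rq^T$, with $r\in\inter K$ and $q\in\inter K^*$. Write $r$ as a sum of $n$ linearly independent vectors of $\inter K$, and let $R$ have these vectors as columns. Then $P=R(\one q^T)$ is split, where $\one$ is the all-ones vector. By openness, $P_k$ is split for large $k$, a contradiction.
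\end{proof}

In particular, condition (c) only constrains the finitely many words of length less than $L$.

For the periodic stretches we need to control Jordan blocks as well as eigenvalues. The auxiliary statement below is the real case of a conjecture from \cite{BH91}; see \cite{BH93,BS} for partial results. We derive it from Theorem \ref{thm-bh}, using polynomial matrices as in \cite{KOR,BS}.

\begin{lemma}\label{lem-jordan}
If $A$ satisfies the conditions of Theorem \ref{thm-bh}, then some primitive matrix $C$ has the same Jordan blocks as $A$ at all nonzero eigenvalues.
\end{lemma}
\begin{proof}
Scale so that $\rho(A)=1$, and let $B$ be primitive with the same nonzero spectrum. We may replace $B$ by its Kronecker product with the $k\times k$ matrix with entries $1/k$, and add a zero block to $A$. So we may assume that $A$ and $B$ have the same size. After a real similarity on $A$, they also have the same spectral projection $\Pi$ for the eigenvalue $1$. Fix $\mu$ with $\rho(A-\Pi)<\mu<1$. Let $\mathcal H$ be the ring of real power series with radius of convergence greater than $1/\mu$. The matrix
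$$W(z)=(I-zB)(I-zA)^{-1}=\big(I-z(B-\Pi)\big)\big(I-z(A-\Pi)\big)^{-1}$$
has entries in $\mathcal H$, and satisfies $W(0)=I$ and $\det W=1$.

We first approximate $W$ by polynomial matrices of determinant one. It is a product of the matrices $W(jz/k)W((j-1)z/k)^{-1}$, $1\leq j\leq k$. For large $k$ these are uniformly close to $I$ on the disc $|z|\leq1/\mu$, so their leading principal minors are units of $\mathcal H$. By Gaussian elimination, each is a product of two unitriangular matrices and a diagonal matrix of determinant one. With Whitehead's lemma for the diagonal factors, it follows that $W$ is a finite product of elementary matrices $I+g(z)e_ie_j^T$, where $i\neq j$ and $g\in\mathcal H$.

Replace each $g$ by its Taylor polynomial of degree less than $M$. This gives a polynomial matrix $U$ with $\det U=1$ and $U\equiv W$ modulo $z^M$. As $M\to\infty$, $U$ tends to $W$ in the submultiplicative norm $\sum_j\mu^{-j}\|X_j\|$ on series $\sum_jX_jz^j$. Hence
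$$U(z)(I-zA)=I-zB-E(z),$$
where $E=\sum_{j\geq M}E_jz^j$ is a polynomial and $\sum_j\mu^{-j}\|E_j\|\to0$ as $M\to\infty$.

Next we absorb the error $E$. Put $F=(1-\mu)zB+E$, and expand $F(z)(I-\mu zB)^{-1}=\sum_{k\geq1}Y_kz^k$. Then
$$\mu^{-k}Y_k=(\mu^{-1}-1)B^k+\sum_{M\leq j\leq k}\mu^{-j}E_jB^{k-j}.$$
The powers of $B$ converge to a positive matrix. So we can fix $M$ such that $Y_k$ is nonnegative for all $k$ and positive for $k\geq M$. Take $D\geq\max(M,\deg F)$ and $X=\sum_{k\leq D}Y_kz^k$. Comparing coefficients gives $F=X(I-\mu zB)+z^{D+1}Y_{D+1}$, that is,
\begin{equation}\label{eq-absorb}
U(I-zA)=(I-X)(I-\mu zB)-z^{D+1}Y_{D+1}.
\end{equation}
Define
$$G(z)=\sum_{k=1}^DG_kz^k=\begin{pmatrix}X&z^DY_{D+1}\\ zI&\mu zB\end{pmatrix},\qquad
C=\begin{pmatrix}G_1&\cdots&G_{D-1}&G_D\\ I&&&0\\ &\ddots&&\vdots\\ &&I&0\end{pmatrix}.$$
In $I-G$, add $z^{-1}(I-X)$ times the second block row to the first. By (\ref{eq-absorb}), the first block row becomes $(0,\ z^{-1}U(I-zA))$. So $I-G$ is equivalent to $I\oplus(I-zA)$ over the ring $\re[z,z^{-1}]$. As for any block companion matrix, $I-zC$ is equivalent to $I\oplus(I-G)$. Thus $I-zC$ and $I-zA$ have the same elementary divisors, which is the assertion on Jordan blocks.

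Finally, $C$ is nonnegative. It is irreducible because $G(1)$ is irreducible and $G_D$ has no zero column. It has only one eigenvalue of maximal modulus, so it is primitive.
\end{proof}

\begin{lemma}\label{lem-powers}
Let $A$ be $K$-positive and satisfy condition 2 of Theorem \ref{thm-bh}. There is a primitive matrix $C$ with the same nonzero spectrum such that, for every sufficiently large even $\ell$, some $R\in\cR$ and $Q\in\cQ$ satisfy
$$A^{k+\ell}=RC^kQ\quad\mbox{for all }k\geq0.$$
\end{lemma}
\begin{proof}
Scale so that $\rho(A)=1$, and take $C$ from Lemma \ref{lem-jordan}. The invertible parts of $A$ and $C$ are similar over $\re$, so there are real matrices $R_0,Q_0$ with $A^k=R_0C^kQ_0$ for all $k\geq n$. The powers of $C$ converge to $\xi\eta^T$, with $\xi,\eta$ positive vectors. By (\ref{eq-pf}), $(R_0\xi)(\eta^TQ_0)=rq^T$. After changing the signs of both $R_0$ and $Q_0$ if necessary, we have $R_0\xi\in\inter K$ and $Q_0^T\eta\in\inter K^*$. Since $R_0C^j\to(R_0\xi)\eta^T$ and $C^jQ_0\to\xi(\eta^TQ_0)$, we can take $R=R_0C^j$, $Q=C^jQ_0$ and $\ell=2j$ for any large $j$.
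\end{proof}

The last tool is Krieger's marker lemma \cite{Krieger,LM}, whose short proof we recall. Consider sequences $x\in\{1,\dots,m\}^{\mathbb Z}$. An object attached to $x$ and to a position $s\in\mathbb Z$ is \emph{local} if it is a function of the word $x_{s-r}\dots x_{s+r}$, where neither $r$ nor the function depends on $x$ or $s$. Given a set of positions called \emph{markers}, we cut $\mathbb Z$ just before each marker. The resulting intervals, finite or not, are the \emph{gaps}.

\begin{lemma}\label{lem-marker}
For every $L\geq2$ there is a local rule for placing markers such that every gap has length at least $L$, and $x$ has a period less than $L$ on every gap of length at least $2L$.
\end{lemma}
\begin{proof}
Call $x_{s-L}\dots x_{s+L}$ the window at $s$. List as $y_1,y_2,\dots$ the finitely many words of length $2L+1$ that have no period less than $L$. At stage $k$, mark all positions whose window is $y_k$ and whose distance to the markers of earlier stages is at least $L$. This rule is local. Two positions marked at the same stage cannot be at a distance $0<p<L$, because $y_k$ would then have period $p$. So all gaps have length at least $L$.

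Let $[i,j)$ be a gap of length at least $2L$, possibly with infinite endpoints. For $i+L\leq s\leq j-L$, the window at $s$ has a least period $p_s<L$, since otherwise $s$ would have been marked. Consecutive windows share $2L$ letters. By the theorem of Fine and Wilf \cite{Lothaire}, this overlap has period $\gcd(p_s,p_{s+1})$, and then so do both windows. Hence all $p_s$ are equal. These windows cover the gap, which therefore has the same period.
\end{proof}

With these four lemmas we can build the nonnegative family.

\begin{proof}[Proof of Theorem \ref{thm-nonneg}]
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are clear. Assume (c).

\emph{Step 1: factorizations.} Take $L$ from Lemma \ref{lem-split}. A \emph{Lyndon word} is a word that is not a proper power and is lexicographically least among its rotations. Apply Lemma \ref{lem-powers}, with a common $\ell$, to $A_u$ for each Lyndon word $u$ with $|u|<L$. We obtain primitive matrices $C_u$, and $R_u\in\cR$, $Q_u\in\cQ$, such that
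\begin{equation}\label{eq-cu}
\tr C_u^k=\tr A_u^k\quad(k\geq1),\qquad A_u^{k+\ell}=R_uC_u^kQ_u\quad(k\geq0).
\end{equation}
Put $T=(\ell+2)L$. For each word $v$ with $L\leq|v|\leq T$, fix a split factorization $A_v=R_vQ_v$.

\emph{Step 2: a local sequence of nonnegative matrices.} Given a sequence $x$, place markers by Lemma \ref{lem-marker}. To each gap $\Gamma$ we attach square matrices $N_s$, $s\in\Gamma$, of a common size. We also attach a matrix $R_\Gamma\in\cR$ if $\Gamma$ is bounded on the left, and a matrix $Q_\Gamma\in\cQ$ if it is bounded on the right.
\begin{itemize}
\item If $\Gamma$ has length at most $T$ and carries the word $v$, put $R_\Gamma=R_v$, $Q_\Gamma=Q_v$, and $N_s=I_n$.
\item Otherwise $x$ has a least period $p<L$ on $\Gamma$. So $\Gamma$ is filled by consecutive copies of a unique Lyndon word $u$ of length $p$, except for a proper suffix $\alpha$ of $u$ at its left end and a proper prefix $\beta$ of $u$ at its right end, when these ends exist. The words $\alpha,\beta$ may be empty. Put
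$$R_\Gamma=A_\alpha R_u,\qquad Q_\Gamma=Q_uA_\beta.$$
If $\Gamma$ is bounded on the left, discard its first $\ell$ complete copies of $u$. Put $N_s=C_u$ if $s$ is the first position of one of the remaining complete copies, and $N_s=I$ otherwise.
\end{itemize}
A finite gap of the second kind carries a word $\alpha u^k\beta$ with $k>\ell$. Hence, by (\ref{eq-cu}), for a finite gap of either kind carrying the word $v$,
\begin{equation}\label{eq-gap}
R_\Gamma N_\Gamma Q_\Gamma=A_v,\qquad\mbox{where } N_\Gamma=\prod_{s\in\Gamma}N_s.
\end{equation}
Now set
$$M_s=\begin{cases}N_s&\mbox{if $s$ and $s+1$ lie in the same gap,}\\
N_sQ_\Gamma R_{\Gamma'}&\mbox{if $s\in\Gamma$ and $s+1\in\Gamma'\neq\Gamma$.}\end{cases}$$
If $d_s$ denotes the size of $N_s$, then $M_s$ is a $d_s\times d_{s+1}$ matrix. By (\ref{eq-rq}) it is nonnegative, with no zero row or column.

Both $d_s$ and $M_s$ are local. Indeed, the markers within distance $T+1$ of a position tell which kind of gap contains it, and delimit this gap if it is of the first kind. In a gap of the second kind, any $2L$ consecutive letters determine $u$ and the positions of its copies, again by the theorem of Fine and Wilf. Whether a copy is incomplete or discarded depends only on the markers within distance $T$.

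\emph{Step 3: traces.} Let $w$ be a word of length $t$, and let $x$ be the sequence of period $t$ with $x_0\dots x_{t-1}=w$. We claim that
\begin{equation}\label{eq-trace}
\tr(M_0\cdots M_{t-1})=\tr A_w.
\end{equation}
By locality, the markers and the matrices $M_s$ have period $t$. So both sides are unchanged when $w$ is rotated.

If $x$ has a marker, we may therefore assume that $0$ is one. Then $[0,t)$ is a union of consecutive gaps $\Gamma_1,\dots,\Gamma_k$, and
$$M_0\cdots M_{t-1}=(N_{\Gamma_1}Q_{\Gamma_1}R_{\Gamma_2})(N_{\Gamma_2}Q_{\Gamma_2}R_{\Gamma_3})\cdots(N_{\Gamma_k}Q_{\Gamma_k}R_{\Gamma_1}).$$
Moving $R_{\Gamma_1}$ to the front and using (\ref{eq-gap}) gives (\ref{eq-trace}). If $x$ has no marker, then $w$ is a rotation of $u^k$ for a Lyndon word $u$ with $|u|<L$. In this case $M_0\cdots M_{t-1}=C_u^k$, and (\ref{eq-trace}) follows from (\ref{eq-cu}).

\emph{Step 4: one matrix for each letter.} Choose $r\geq1$ such that $d_s$ is a function $d(x_{s-r}\dots x_{s+r-1})$ and $M_s$ is a function $M(x_{s-r}\dots x_{s+r})$. The matrices $B_a$ are block matrices, indexed by the words $y$ of length $2r$, where the index $y$ has size $d(y)$. For each word $v=v_{-r}\dots v_r$, put the block $M(v)$ into the matrix $B_{v_0}$, in block row $v_{-r}\dots v_{r-1}$ and block column $v_{-r+1}\dots v_r$. All other blocks are zero.

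For $|w|=t$, the trace of $B_w$ is a sum over closed chains $y_0,\dots,y_t=y_0$ of block indices, in which each word overlaps the next one in $2r-1$ letters. Such chains correspond bijectively to sequences $x$ of period $t$, through $y_s=x_{s-r}\dots x_{s+r-1}$. The block $(y_s,y_{s+1})$ is nonzero only in $B_{x_s}$, where it equals $M_s$. So exactly one chain contributes, the one with $x_0\dots x_{t-1}=w$. By (\ref{eq-trace}), $\tr B_w=\tr A_w$. This proves (a).

It remains to show that $S=\sum_aB_a$ is primitive. The constant sequence $\dots111\dots$ has no marker, since otherwise all its positions would be markers. So all its matrices $M_s$ equal $C_1$. Given block indices $y,y'$, take a sequence that carries the word $y1^ky'$ from position $-r$ on, and put $t=k+2r$. The block $(y,y')$ of $S^t$ is entrywise at least $M_0\cdots M_{t-1}$. No factor of this product has a zero row or column, and at least $k-2r$ consecutive factors equal the primitive matrix $C_1$. Hence $S^t$ is positive for large $k$.
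\end{proof}

\section{Realization by positive matrices}\label{sec-pos}

Theorem \ref{thm-nonneg} takes the cone as given. For positive matrices the cone turns out to be necessary as well, and we obtain a complete characterization. We denote by $\lambda_1(A),\lambda_2(A),\dots$ the eigenvalues of $A$ in order of nonincreasing modulus, with $\lambda_2=0$ in dimension one.

\begin{theorem}\label{thm-pos}
For any family $\Sigma=(A_1,\dots,A_m)$ of real $n\times n$ matrices, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Sigma$ is isospectral to a positive family.
\item[(b)] All products have positive trace, and $\Sigma$ is $K$-positive for some proper cone $K\subset\re^n$.
\item[(c)] All products have positive trace, and there are constants $0<\theta<1$ and $\gamma\geq1$ such that, for all words $u,v,w$,
\begin{gather}
|\lambda_2(A_w)|\leq\theta^{|w|}\,|\lambda_1(A_w)|,\label{eq-specgap}\\
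\gamma^{-1}\leq\frac{\tr A_{uv}}{\tr A_u\,\tr A_v}\leq\gamma.\label{eq-mult}
\end{gather}
\end{enumerate}
\end{theorem}

Condition (\ref{eq-specgap}) is a uniform version of the first condition of Theorem \ref{thm-bh}. Condition (\ref{eq-mult}) cannot be dropped. The pair $A_1=\diag(1,1/2)$, $A_2=\diag(0,1)$ satisfies the rest of (c), but $\tr(A_1^kA_2)=2^{-k}$, so (\ref{eq-mult}) fails.

The proof needs two more lemmas. The first one removes zero entries. For a single matrix it is due to Kim and Roush (see \cite[Appendix B]{BKR}); we need operations that apply to all members of the family at once.

\begin{lemma}\label{lem-fill}
Let $B_1,\dots,B_m$ be irreducible nonnegative matrices with the same zero pattern and with positive trace. Then they are isospectral to a positive family.
\end{lemma}
\begin{proof}
Write $i\to j$ if the entry $(i,j)$ is positive. Every operation below preserves the traces of all products, and gives irreducible nonnegative matrices with a common pattern.

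We first create a positive column. Let $h$ be a vertex with $h\to h$, and let $\Delta$ be the largest distance from a vertex to $h$. If $\Delta\leq1$, column $h$ is positive. Otherwise, form $E_a$ from $B_a$ by halving the entry $(h,h)$ and appending a row $h'$ whose only nonzero entry is the removed half, in column $h$. Then $B_a=DE_a$, where $D=(I\ \ e_h)$ does not depend on $a$. So the matrices $B_a'=E_aD$ are isospectral to the $B_a$. Their graph contains all old edges, it has $i\to h'$ exactly when $i\to h$, and the successors of $h'$ are $h$ and $h'$.

Let $Z$ be the set of old vertices $i$ with $i\to h$, and let $z=\sum_{i\in Z}e_i$. Conjugate $B'_a$ into
$$(I-\epsilon ze_{h'}^T)B_a'(I+\epsilon ze_{h'}^T)
=B_a'+\epsilon B_a'ze_{h'}^T-\epsilon ze_{h'}^TB_a'-\epsilon^2(e_{h'}^TB_a'z)\,ze_{h'}^T.$$
The negative terms are supported on $Z\times\{h,h'\}$, where $B'_a$ is positive. So for small $\epsilon>0$ all edges survive, and the only change in the pattern is that every predecessor of a vertex of $Z$ now has an edge to $h'$. Thus $h'\to h'$, and all distances to $h'$ are at most $\Delta-1$. After finitely many such steps, some column is positive.

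Now suppose that column $h$ is positive, and let $z=\one-e_h$. Conjugate $B_a$ into
$$(I+\epsilon ze_h^T)B_a(I-\epsilon ze_h^T)
=B_a+\epsilon ze_h^TB_a-\epsilon B_aze_h^T-\epsilon^2(e_h^TB_az)\,ze_h^T.$$
The negative terms lie in column $h$. So for small $\epsilon>0$ all edges survive, and the only change in the pattern is that every column $j$ with $h\to j$ becomes positive. We repeat this with the new positive columns. By irreducibility, all columns eventually become positive.
\end{proof}

The second lemma turns bounds on eigenvalues into bounds on norms. Here and in the proof of the theorem, $\|\cdot\|$ is the Euclidean norm or the induced operator norm.

\begin{lemma}\label{lem-norm}
Let $\phi$ be a positive function on words such that $\phi(uv)/(\phi(u)\phi(v))$ is bounded away from zero and infinity. Let $X_1,\dots,X_m$ be $d\times d$ matrices with $\rho(X_w)=O(\phi(w))$. Then $\|X_w\|=O(|w|^{d-1}\phi(w))$.
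\end{lemma}
\begin{proof}
Put the matrices simultaneously in block triangular form over $\mathbb C$, so that no family of diagonal blocks has a nontrivial invariant subspace. Let $(Y_1,\dots,Y_m)$ be one of these families. By Burnside's theorem, either it is zero, or finitely many products $Y_v$, $v\in V$, span the full matrix algebra. In the latter case, for some constant $c$,
$$\|Y_w\|\leq c\max_{v\in V}|\tr(Y_wY_v)|\leq cd\max_{v\in V}\rho(X_{wv})=O(\phi(w)).$$
Each block of $X_w$ is a sum of $O(|w|^{d-1})$ terms. In each term, $w$ is cut into at most $2d-1$ pieces, and each piece $v$ contributes either a diagonal block of $X_v$ or, when it is a single letter, possibly an off-diagonal block. Each such factor is $O(\phi(v))$. The number of pieces is bounded, so each term is $O(\phi(w))$.
\end{proof}

We turn to the theorem itself. The implication (c)$\Rightarrow$(b) is related to the criteria for dominated splittings in \cite{BG,KP}. These concern invertible matrices, so we argue directly.

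\begin{proof}[Proof of Theorem \ref{thm-pos}]
(b)$\Rightarrow$(a). We first note that (b) is an open condition on $\Sigma$. Indeed, take $L$ from Lemma \ref{lem-split}. Any family close enough to $\Sigma$ is $K$-positive, its products of length less than $L$ have positive trace, and its products of length $L$ are split. Its longer products are then split too, so all its traces are positive.

Hence, for small $\epsilon>0$, the matrices $V_a=A_a-\epsilon\sum_bA_b$ satisfy (b). By Theorem \ref{thm-nonneg}, they are isospectral to nonnegative matrices $W_a$ with a primitive sum. With $\delta=\epsilon/(1-m\epsilon)>0$ we have $A_a=V_a+\delta\sum_bV_b$. So $\Sigma$ is isospectral to the matrices
$$B_a=W_a+\delta\sum_bW_b.$$
These have positive trace, and they all have the zero pattern of $\sum_bW_b$. Lemma \ref{lem-fill} gives (a).

(a)$\Rightarrow$(c). Condition (c) depends only on nonzero spectra, so it suffices to check it for a positive family $(B_a)$ of size $N$. Let $\kappa$ bound the ratios between entries of each $B_a$. The ratios between entries of any product $B_w$ are then at most $\kappa^2$. So each entry of $B_w$ is within a factor $\kappa^2$ of $(\tr B_w)/N$, which gives (\ref{eq-mult}) with $\gamma=\kappa^4$. All the $B_a$ contract Hilbert's metric on the orthant by a common factor $\theta\in(0,1)$ \cite{Birkhoff}. For a positive matrix, $|\lambda_2|/\lambda_1$ is at most its contraction factor \cite{Hopf,EN}. This gives (\ref{eq-specgap}).

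(c)$\Rightarrow$(b). The case $n=1$ is trivial, so let $n\geq2$, and write $\tau(w)=\tr A_w$. By (\ref{eq-mult}),
$$\rho(A_w)=\limsup_{k\to\infty}\tau(w^k)^{1/k}\leq\gamma\tau(w).$$
By (\ref{eq-specgap}), the second exterior power satisfies $\rho(\wedge^2A_w)\leq\gamma^2\theta^{|w|}\tau(w)^2$. Put $P_w=A_w/\tau(w)$, and $P_w=I$ for the empty word. We apply Lemma \ref{lem-norm} to the $A_a$ with $\phi=\tau$, and to the $\wedge^2A_a$ with $\phi(w)=\theta^{|w|}\tau(w)^2$. This gives a constant $c\geq1$ such that, for every $t\geq1$ and with $h=ct^{n^2}$,
$$\|P_w\|\leq h,\qquad\|\wedge^2P_w\|\leq h\theta^{|w|}\qquad(|w|\leq t).$$
Also $\|P_w\|\geq1/n$, because $\tr P_w=1$ for nonempty $w$. For $|u|=t$, the singular value decomposition therefore gives
$$P_u=r_uq_u^T+E_u,\qquad\|r_u\|=1,\quad\|q_u\|\leq h,\quad\|E_u\|\leq nh\theta^t.$$

In what follows $t$ is large, $u,v$ range over words of length $t$, and $s$ ranges over words with $0\leq|s|<t$. We also fix a word $f$ of length $t$. By (\ref{eq-mult}), the traces of $P_f$, $P_fP_v$ and $P_fP_uP_sP_v$ are at least $\gamma^{-3}$. Dropping the terms $E_f,E_u,E_v$ changes these traces by $O(h^4\theta^t)$, which tends to zero. So the three numbers
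$$q_f^Tr_f,\qquad(q_f^Tr_v)(q_v^Tr_f),\qquad(q_f^Tr_u)(q_u^TP_sr_v)(q_v^Tr_f)$$
are at least $\gamma^{-3}/2$. By the first two bounds, we can choose the sign of each pair $(r_v,q_v)$ so that $q_f^Tr_v>0$ and $q_v^Tr_f>0$. The third bound then gives
$$q_u^TP_sr_v\geq\eta\triangleq\frac1{2\gamma^3h^2}.$$

Let $X_0$ be the union of the closed balls of radius $\delta=\eta/(2h^2)$ around the points $r_v$, and let $K_0$ be the convex cone it generates. For $x\in X_0$ we have $\|x\|\leq2$ and
\begin{equation}\label{eq-half}
q_u^TP_sx\geq\eta/2.
\end{equation}
In particular $q_u^Tx\geq\eta/2$. So the distance from $P_ux/(q_u^Tx)$ to $r_u$ is at most $4nh\theta^t/\eta$, which is less than $\delta$ for large $t$. We fix such a $t$. Then
\begin{equation}\label{eq-into}
A_uX_0\subset\inter K_0\qquad(|u|=t).
\end{equation}

For $0\leq j<t$, let $X_{j+1}$ be the closed $\epsilon$-neighborhood of $\bigcup_aA_aX_j$. As $\epsilon\to0$, the compact set $X_j$ shrinks to $\bigcup_{|w|=j}A_wX_0$. By (\ref{eq-half}) and (\ref{eq-into}), for small $\epsilon>0$ we have $q_f^Tx>0$ on $X=X_0\cup\dots\cup X_{t-1}$, and $X_t\subset K_0$. The set $X$ is compact, has nonempty interior and lies in an open half-space. So the convex cone $K$ generated by $X$ is proper. Moreover $A_aX_j\subset\inter X_{j+1}\subset\inter K$ for all $a$ and all $j<t$. Hence $\Sigma$ is $K$-positive.
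\end{proof}

As a first consequence, we can say exactly which spectra can accompany a constant Perron eigenvalue in a semigroup of positive matrices.

\begin{cor}
Let $\Sigma=(A_1,\dots,A_m)$ be any real family. The following are equivalent.
\begin{enumerate}
\item There are positive matrices $B_1,\dots,B_m$ such that every $B_w$ has Perron eigenvalue $1$, and its remaining nonzero eigenvalues are those of $A_w$.
\item $\rho(\Sigma)<1$, and $\tr A_w>-1$ for all $w$.
\end{enumerate}
\end{cor}
\begin{proof}
If $\rho(\Sigma)<1$, there is a norm $|\cdot|$ in which all $A_a$ are strict contractions \cite{Jbook}. The cone $\{(x_0,x):x_0\geq|x|\}$ is then strictly invariant for the matrices $1\oplus A_a$. So the second statement implies the first, by Theorem \ref{thm-pos}. Conversely, the first statement gives $1+\tr A_w>0$ and, by (\ref{eq-specgap}), $\rho(A_w)\leq\theta^{|w|}$. Hence $\rho(\Sigma)\leq\theta<1$ by (\ref{eq-bw}).
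\end{proof}

The realization also extends to compact sets of matrices.

\begin{cor}
Let $\Sigma$ be a compact set of $K$-positive matrices, all of whose products have positive trace. There is a continuous map $B$ from $\Sigma$ to the positive matrices of some fixed size, such that $A_1\cdots A_t$ and $B(A_1)\cdots B(A_t)$ have the same nonzero spectrum for all $t\geq1$ and all $A_1,\dots,A_t\in\Sigma$.
\end{cor}
\begin{proof}
By Lemma \ref{lem-split}, compactness and the openness argument above, some neighborhood of $\Sigma$ consists of $K$-positive matrices all of whose products have positive trace. Cover $\Sigma$ by the interiors of finitely many simplices contained in this neighborhood, and let $V_1,\dots,V_k$ be all their vertices. Barycentric coordinates and a partition of unity give continuous functions $p_j\geq0$ on $\Sigma$, with $\sum_jp_j=1$ and $A=\sum_jp_j(A)V_j$. By Theorem \ref{thm-pos}, $(V_j)$ is isospectral to a positive family $(W_j)$. Put $B(A)=\sum_jp_j(A)W_j$. The traces of all products agree by multilinearity.
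\end{proof}

\section{Generic families}\label{sec-generic}

A nonnegative family need not have a strictly invariant cone, and Example \ref{ex-fail} shows that further obstructions appear without one. We do not describe all of them. However, they concern only a negligible set of families.

\begin{theorem}\label{thm-generic}
Let $m\geq2$ and $n\geq1$. For Lebesgue almost every $\Sigma\in(\re^{n\times n})^m$, the family $\Sigma$ is isospectral to a nonnegative family if and only if it satisfies the conditions of Theorem \ref{thm-pos}.
\end{theorem}
\begin{proof}
Let $\cP$ be the set of families that satisfy these conditions. It is open, and its members are isospectral to nonnegative families. Since $m\geq2$, the families whose products do not span $\re^{n\times n}$ lie in a proper algebraic subset, which we can ignore. So let $\Sigma$ have products that span $\re^{n\times n}$, and let it be isospectral to a nonnegative family $(B_a)$ of size $N$.

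We first show that $\Sigma$ has an invariant proper cone. In characteristic zero, the traces of a finite-dimensional representation determine its composition factors \cite{Lam}. Apply this to the families $(A_a\oplus0_N)$ and $(B_a\oplus0_n)$. It shows that one composition factor of $(B_a)$ is $\Sigma$, and that the $B_a$ act as zero on all the others. So there are a $(B_a)$-invariant subspace $W\subset\re^N$ and a linear surjection $\pi:W\to\re^n$ with $\pi B_a=A_a\pi$, such that every product $B_w$ of length $N$ maps $\re^N$ into $W$ and vanishes on $\ker\pi$.

The polyhedral cone $K=\pi(W\cap\re^N_+)$ is invariant under $\Sigma$. Put $S=\sum_aB_a$. The linear form $\pi x\mapsto\one^TS^Nx$ is well defined, and it is nonnegative on $K$. It is positive at the point $\pi S^N\one\in K$, because $S^{2N}=0$ would force all products of $\Sigma$ of length $2N$ to vanish. Thus $K$ is neither $\{0\}$ nor $\re^n$. The subspaces $K-K$ and $K\cap(-K)$ are invariant under $\Sigma$, so they equal $\re^n$ and $\{0\}$ respectively. Hence $K$ is proper.

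Now let $E_1,\dots,E_m$ be split with respect to $K$. The matrices $A_a+E_a$ are $K$-positive. Expand the trace of one of their products. The term without any factor $E_a$ is $\tr A_w=\tr B_w\geq0$. Every other term has the form $\tr(QYR)\geq0$, with $Q\in\cQ$, $R\in\cR$ and $Y$ $K$-nonnegative. The term that consists only of factors $E_a$ is positive. Hence $(A_a+E_a)\in\cP$.

The tuples $(E_1,\dots,E_m)$ form a nonempty open set that is invariant under positive scaling. So $\cP$ fills at least a fixed positive proportion of every ball centered at $\Sigma$, and $\Sigma$ is not a density point of the complement of $\cP$. By Lebesgue's density theorem, the families $\Sigma\notin\cP$ with this property form a null set.
\end{proof}

\end{document}
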